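# Approximating Discrete Time H∞ Constraints by Small LMI's: How Many Blocks Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal, Boyd and Nemirovski showed that an $H_\infty$ constraint on a purified-output-based control law of order $k$ is semidefinite representable. The blocks of this representation grow with $k$, and in their $H_\infty$ experiment they replaced it by a conic quadratic program on a frequency grid. We show how far this replacement can be improved.

Fix a stable plant, one scalar entry of the closed loop transfer matrix, and a block size $b\ge2$, and allow any number of additional variables. Then $O(k\epsilon^{-1/(2b-2)})$ LMI's of size at most $b$ approximate the constraint within relative accuracy $\epsilon$. Conversely, suppose that the constraint is strictly feasible, that it depends on the law, and that $k\ge c\ln^3(1/\epsilon)$. Then at least $k\epsilon^{-1/(2b)}$ such LMI's are needed, up to a power of $\ln(k/\epsilon)$. Thus the lower bound for size $b$ matches the upper bound for size $b+1$. For a one-state plant, a power of $1/\epsilon$ is necessary already at every fixed order $k>4b$.

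## 1 Introduction

Let a time invariant plant be given by

$$x_{t+1}=Ax_t+Bu_t+Rd_t,\qquad y_t=Cx_t+Dd_t, \tag{1.1}$$

where the spectral radius of $A$ is less than 1. Its purified outputs are $v_t=y_t-C\widehat x_t$, where $\widehat x_0=0$ and $\widehat x_{t+1}=A\widehat x_t+Bu_t$. Ben-Tal, Boyd and Nemirovski [1] study the control laws of order $k$,

$$u_t=\sum_{s=0}^{k-1}H_sv_{t-s}.$$

They show that the transfer matrices from disturbances to states and controls are affine in $H=[H_0,\dots,H_{k-1}]$. Each entry of these matrices has the form

$$T_H(z)=T_0(z)+\sum_{s=0}^{k-1}z^{-s}U(z)H_sV(z). \tag{1.2}$$

Here the scalar $T_0$, the row $U$ and the column $V$ are real rational functions with no poles on the unit circle. After scaling, the $H_\infty$ specifications in Sections 4 and 5 of [1] consist of constraints

$$\|T_H\|:=\max_\omega|T_H(e^{\imath\omega})|\le1. \tag{1.3}$$

Two treatments of (1.3) appear in [1]. The first, based on [10], is exact and uses LMI's whose size grows with $k$. The second, used to avoid these large LMI's, imposes (1.3) on a grid. By Bernstein's inequality, $O(k\epsilon^{-1/2})$ grid points give relative accuracy $\epsilon$, and each point costs one $2\times2$ LMI.

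It is natural to hope for much more. A grid of order $\epsilon^{-1/2}$ is also the obvious way to approximate a disk by linear inequalities, yet additional variables reduce the number of inequalities to $O(\ln(1/\epsilon))$ [3]. In this paper we show that no such reduction exists for (1.3), whatever the fixed block size $b$. We also locate the right power of $1/\epsilon$, to within one unit of $b$.

The closest earlier results are of two kinds.

- Fawzi [7] and Averkov [2] proved that semidefinite cones and cones of nonnegative polynomials have no *exact* representations by small LMI's. Their arguments use the zero pattern of a slack matrix, and they give no rate in $\epsilon$.
- Braun et al. [4], Fawzi [8], and Song and Parrilo [14] bound the size of *approximate* representations as the order of the approximated matrices grows. See also [9] for exact representations of the cut polytope by blocks of fixed size.

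We are not aware of an earlier lower bound for (1.3) in terms of $\epsilon$.

Our proof borrows several ideas. The passage from representations to factorizations is due to Yannakakis [15] and to Gouveia, Parrilo and Thomas [11]. The selection of one block follows Razborov's corruption method [13]. We use the classical half-derivative smoothing of the Radon transform, which also underlies the high-low method in incidence geometry [12, 6]. The new ingredient is an induction which pins a family of curves at one point after another. Each pin lowers the size of the block by one, at a cost we can control.

## 2 Approximation by small LMI's

Let $Z_k(\tau)=\{H:\|T_H\|\le\tau\}$. Consider a system

$$\mathcal A_r(H,u)\succeq0,\quad r=1,\dots,N,\qquad \mathcal E(H,u)=0, \tag{2.4}$$

where $\mathcal E$ and the $\mathcal A_r$ are affine, and the $\mathcal A_r$ are real symmetric matrices of size at most $b$. We call (2.4) an *$\epsilon$-approximation* of (1.3) if the projection $Z$ of its solution set onto the $H$-space satisfies

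$$Z_k(1)\subset Z\subset Z_k(1+\epsilon).$$

Let $N_b(k,\epsilon)$ be the least possible $N$. We do not restrict the dimension of $u$, the number of equations or the magnitude of the coefficients.

The lower bound needs the following nondegeneracy condition.

> **Assumption A** *Neither $U$ nor $V$ vanishes identically, and some law $H^0$ of finite order satisfies $\|T_{H^0}\|<1$.*

**Theorem 1** *Fix $b\ge2$ and $T_0,U,V$. There is a constant $c$, depending only on these data, such that the following holds for all $k\ge1$ and $\epsilon\in(0,1/2]$.*

(i) *One has*
$$N_b(k,\epsilon)\le c\,k\,\epsilon^{-\frac1{2b-2}}.$$

(ii) *Under Assumption A, if $k\ge c\ln^3(1/\epsilon)$, then*
$$N_b(k,\epsilon)\ge\frac{k\,\epsilon^{-\frac1{2b}}}{[2+\ln(k/\epsilon)]^{c}}.$$

A Lorentz cone of dimension $d$ can be represented by at most $d$ LMI's of size 2. Hence the bound in (ii) with $b=2$ applies to the total dimension of the cones in any linear or conic quadratic approximation.

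We prove (i) in Section 3 and (ii) in Sections 4 and 5. The plant matrices are not needed in these proofs, and from now on $C$ denotes positive constants which may change from line to line.

## 3 The upper bound

Set $m=b-1$. In this section, constants depend only on $b,T_0,U,V$.

**The system.** The function $T_H$ is a Laurent polynomial of degree $k+O(1)$ divided by a fixed polynomial with no zeros on the unit circle. By the maximum principle,

$$|T_H(e^{\imath\omega})|\le C\|T_H\|\quad\text{whenever }|\Im\omega|\le 1/(Ck).$$

Since $T_H$ has real coefficients, it suffices to consider $\omega\in[0,\pi]$. Let $\ell=c'\epsilon^{1/(2m)}$, where $c'$ is a small constant. Cover $[0,\pi]$ by $O(k/\ell)$ segments of the form $\omega=\omega_0+t\ell/(Ck)$, $0\le t\le1$.

On one segment, let $X(t)+\imath Y(t)$ be the Taylor polynomial in $t$ of degree $2m-1$ of $T_H$. The real polynomials $X,Y$ are affine in $H$. By Cauchy's estimates, their coefficients at $t^i$ are $O(\ell^i)\|T_H\|$, and

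$$|T_H-X-\imath Y|\le C\ell^{2m}\|T_H\|\le\tfrac\epsilon4\|T_H\|,\qquad 0\le t\le 1. \tag{3.5}$$

Put $B_l(t)=t^l-t^{l+1}$ for $0\le l<3m$, and $B_{3m}(t)=t^{3m}$. These polynomials are nonnegative on $[0,1]$ and sum to 1. For any polynomial of degree at most $3m$,

$$\sum_ia_it^i=\sum_l(a_0+\dots+a_l)B_l(t).$$

With two more indeterminates $\xi,\zeta$, form the $b$-dimensional vectors

$$\mathbf m=[\zeta;\xi;\xi t;\dots;\xi t^{m-1}],\qquad \mathbf m'=[\xi;\zeta;\zeta t;\dots;\zeta t^{m-1}].$$

For each segment we require the polynomial identity

$$(1-X)\xi^2-2Y\xi\zeta+(1+X)\zeta^2=\sum_{l=0}^{3m}B_l(t)\left[\mathbf m^TQ_l\mathbf m+\mathbf m'^TQ_l'\mathbf m'\right]+r(t)\xi^2+r'(t)\zeta^2. \tag{3.6}$$

The additional variables are $b\times b$ matrices $Q_l,Q'_l\succeq0$ and polynomials $r,r'$ of degree less than $5m$. All coefficients of $r,r'$ are required to be at most $\epsilon/(20m)$ in modulus. This takes $O(b)$ LMI's per segment, and $O(k\epsilon^{-1/(2m)})$ in total.

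**The inclusion $Z\subset Z_k(1+\epsilon)$.** For $t\in[0,1]$, the right hand side of (3.6) is at least $-\frac\epsilon4(\xi^2+\zeta^2)$. The quadratic form on the left has eigenvalues $1\pm|X+\imath Y|$, so $|X+\imath Y|\le1+\epsilon/4$. By (3.5), $\|T_H\|\le(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$.

**The inclusion $Z_k(1)\subset Z$.** Let $\|T_H\|\le1$. Exchanging $\xi$ with $\zeta$ and $X$ with $-X$ if necessary, we may assume $X(0)\ge0$. For small $c'$,

$$w:=1+X=\sum_lw_lB_l\quad\text{with all }w_l\in[1/2,3].$$

Let $p$ be the Taylor polynomial of $Y/w$ of degree $m-1$. The coefficients at $t^i$ of $p$ and of $Y-wp$ are $O(\ell^i)$, and $Y-wp$ has no terms of degree below $m$. Hence $Y-wp=\sum_lw_le_lB_l$ with numbers $e_l=O(\ell^m)$. The left hand side of (3.6) therefore equals

$$\sum_lB_lw_l\big(\zeta-(p+e_l)\xi\big)^2+f(t)\xi^2,\qquad f=1-X-\sum_lB_lw_l(p+e_l)^2.$$

The first sum has the required form, because $\zeta-(p+e_l)\xi$ is a linear form in $\mathbf m$.

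On $[0,1]$, using (3.5),

$$f=\frac{1-X^2-Y^2}{w}-\sum_lB_lw_l\Big(p+e_l-\frac Yw\Big)^2\ge-C\ell^{2m}.$$

We also have

$$f=1-X-wp^2-2p(Y-wp)-\sum_lB_lw_le_l^2,$$

so the coefficients of $f$ of degree at least $2m$ are $O(\ell^{2m})$. It follows that $f=f_0+r$, where $f_0$ has degree at most $2m-1$ and is nonnegative on $[0,1]$, and all coefficients of $r$ are $O(\ell^{2m})$. For small $c'$, this $r$ is admissible.

By the Markov–Lukács theorem, $f_0=(1-t)s_0+ts_1$, where $s_0,s_1$ are sums of squares of polynomials of degree at most $m-1$. Since $1-t=B_0$ and $t=\sum_{l\ge1}B_l$, the term $f_0\xi^2$ also has the required form. This proves Theorem 1(i). □

The construction also handles a variable bound $\|T_H\|\le\tau$, as in problem (5.31) of [1]. One replaces $1\pm X$ by $\tau\pm X$ in (3.6), and $\epsilon$ by $\epsilon\tau$ in the bounds on $r,r'$.

## 4 Points, curves and small blocks

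Fix $b\ge2$ and $n\ge1$. Let $\mathcal P$ be the set of polynomials $a_0+a_1t+\dots+a_{b-1}t^{b-1}$ with $|a_0|\le3$ and $|a_l|\le1/b$ for $l\ge1$. Let $\Theta=\{1,\dots,n\}\times[0,1]$ consist of $n$ *bands*, each carrying Lebesgue measure.

- A *curve* is a tuple $P\in\mathcal P^n$. For $\theta=(i,t)$ we write $P(\theta)=P_i(t)$.
- A *point* is a pair $x=(\theta,y)\in\Theta\times[-5,5]$. A curve *passes through* $x$ if $P(\theta)=y$.

Let $\mu$ be the uniform probability distribution on $\mathcal P^n$. Under $\mu$, the value $P(\theta)$ has density exactly $1/6$ on $[-2,2]$.

**Proposition 2** *Let $\kappa\ge1$, $\delta\in(0,1]$ and $L=2+\ln(n/\delta)$. Let $F_r,G_r$ be Borel maps into the positive semidefinite $b\times b$ matrices. Suppose that $S(x,P)=\sum_{r=1}^N\mathrm{Tr}\,F_r(x)G_r(P)$ satisfies*

$$\kappa^{-1}(y-P(\theta))^2\le S(x,P)\le\kappa\left[(y-P(\theta))^2+\delta^2\right] \tag{4.7}$$

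*for all points and curves. There is $c=c(b,\kappa)$ such that $\delta\le L^{-c}$ implies $N\ge n\delta^{-1/b}L^{-c}$.*

The proof takes the rest of this section. Constants $C$ depend only on $b,\kappa$, and $f\gtrsim g$ means $f\ge gL^{-C}$. We may assume $N\le n/\delta$. Set

$$\gamma=\min\Big\{1,\frac n{48\kappa^2N}\Big\}\ge\frac\delta C,\qquad K=L^a,\qquad\lambda=\sqrt6\,\kappa K\delta.$$

It suffices to derive a contradiction from

$$\gamma^b\ge\lambda L^{a'}, \tag{4.8}$$

where $a,a'$ are sufficiently large constants depending only on $b,\kappa$. No constant in the estimates below depends on $a$ or $a'$. By (4.8) we may assume $\lambda\le1/2$.

### 4.1 Selecting a block

Write $S_r=\mathrm{Tr}\,F_rG_r$. For $s>0$ define

$$g_{r,s}(P)=\mathrm{mes}\{\theta:|P(\theta)|\le1,\ S_r((\theta,P(\theta)+\lambda),P)>Ks\},$$
$$e_{r,s}(P)=\mathrm{mes}\{\theta:S_r((\theta,P(\theta)),P)>s\}.$$

By (4.7),

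$$\int_0^\infty\sum_r\mathbf E_\mu[g_{r,s}-Ke_{r,s}]\,ds\ge\frac{n\lambda^2}{3\kappa K}-Kn\kappa\delta^2=n\kappa K\delta^2.$$

The integrand is nonpositive for $s\ge2\kappa\lambda^2/K=12\kappa^3K\delta^2$. The values $s\le s_0:=\kappa K\delta^2/(2N)$ contribute at most $n\kappa K\delta^2/2$. Hence there are $r$ and $s\ge s_0$ with $\mathbf E_\mu[g_{r,s}-Ke_{r,s}]\ge2\gamma$.

Put $M=S_r/s$. Then $M\le164n/\delta^3\le e^{CL}$.

On the set where $g_{r,s}-Ke_{r,s}\ge\gamma$, the function $g_{r,s}$ takes values in $[\gamma,n]$ and has integral at least $\gamma$. Split this set into at most $CL$ dyadic classes according to $g_{r,s}$. We obtain a number $\rho\ge\gamma$ and a set of curves $Y_0$ with $\rho\mu(Y_0)\gtrsim\gamma$, such that every $P\in Y_0$ satisfies

$$g_{r,s}(P)\ge\rho,\qquad \mathrm{mes}\{\theta:M((\theta,P(\theta)),P)>1\}\le2\rho/K. \tag{4.9}$$

Discarding at most half of $Y_0$, we may assume that $G_r$ is bounded on it.

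Call $x=(\theta,P(\theta)+\lambda)$ a *good point* of $P$ if $|P(\theta)|\le1$ and $M(x,P)>K$. For a set $X$ of points, let $g_X(P)$ be the measure of those $\theta$ which give a good point of $P$ lying in $X$.

Thus $M$ is large on a set of points just above each curve of $Y_0$, and is rarely large on the curve itself.

### 4.2 Pinning the curves

Let $\mathrm{dist}(\theta,\theta')$ be $|t-t'|$ within a band, and 1 between different bands. Suppose we have chosen *pins* $x_l=(\theta_l,y_l)$, $l\le j$, with distinct $\theta_l$, together with numbers $\ell_l\in\{1,\frac12,\frac14,\dots\}$. Put $\ell_0=\sigma_0=1$, $\sigma_j=\ell_1\cdots\ell_j$, and

$$\Omega_j=\{\theta:\ \ell_l/2<\mathrm{dist}(\theta,\theta_l)\le\ell_l\ \text{ for }1\le l\le j\}.$$

If $\ell_j<1$, then $\mathrm{mes}\,\Omega_j\le2\ell_j$. Call a band *touched* if it contains a pin.

Let $W(i,t)=\prod(t-t_l)$, where the product runs over the pins in band $i$. Then $|W|\ge2^{-j}\sigma_j$ on $\Omega_j$. By division with remainder in each band, a curve through all the pins is

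$$P=Wq+\bar P,$$

where $\bar P$ depends only on the pins, and the coefficients of $q=(q_1,\dots,q_n)$ are bounded by a constant.

On these curves, let $\mu_j$ be Lebesgue measure in the coefficients of $q$, divided by $(\mathrm{vol}\,\mathcal P)^n$. It is a product over the bands, and the factor of an untouched band is the uniform probability distribution. Its total mass is at most $C$, and $\mu_0=\mu$.

We describe a point $x=(\theta,y)$ with $\theta\in\Omega_j$ by the coordinates $(\theta,w)$, where $w=(y-\bar P(\theta))/W(\theta)$. A curve through the pins passes through $x$ exactly when $q(\theta)=w$. Let $\mu_{j+1}^x$ be the measure obtained by adding $x$ as a pin. For $\theta=(i,t)$, the substitution $q_i(t')=w+(t'-t)\widetilde q(t')$ has unit Jacobian. Therefore

$$\mu_j=\int\mu_{j+1}^{(\theta,w)}\,dw\qquad\text{for every }\theta\in\Omega_j. \tag{4.10}$$

**Lemma 3** *Let $j\le b-2$. Let $X\subset\Omega_j\times[-\frac32,\frac32]$ be a Borel set of points, and let $Y\subset Y_0$ be a Borel set of curves through the pins. Suppose $g_X\ge\rho'>0$ on $Y$, and put $\beta=\mu_j(Y)$ and $\gamma'=\min\{1,\rho'\}$. Assume that, for a large enough constant $C_1=C_1(b)$,*

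$$K\rho'\ge8\rho,\qquad\sigma_j\ge2^b\lambda,\qquad\rho'\beta\gamma'\sigma_j/\ell_j\ge C_1L\lambda. \tag{4.11}$$

*Then there is $x\in X$ such that the set $Y_x=\{P\in Y:\ P\text{ passes through }x,\ M(x,P)\le1\}$ satisfies*

$$\mu_{j+1}^x(Y_x)\ge\frac{\beta\gamma'}{CL\ell_j}.$$

**Proof.** Raising $y$ by $\lambda$ changes $w$ by $s(\theta)=\lambda/W(\theta)$. On $\Omega_j$ we have $|s(\theta)|\le\varsigma:=2^j\lambda/\sigma_j\le1$. Since $q(\theta)$ is bounded, we can delete from $X$ all points with $|w|$ above a suitable constant without changing $g_X$ on $Y$.

Let $\alpha$ be the measure of $X$ in the coordinates $(\theta,w)$. Let $\Phi(\theta,w)$ be the $\mu_{j+1}^{(\theta,w)}$-measure of the curves of $Y$ through $(\theta,w)$. Define

$$J_0=\int_X\Phi(\theta,w)\,d\theta\,dw,\qquad J_\lambda=\int_X\Phi(\theta,w-s(\theta))\,d\theta\,dw.$$

By (4.10), $J_0$ is the integral over $Y$ of $\mathrm{mes}\{\theta:(\theta,P(\theta))\in X\}$. In the same way, $J_\lambda\ge\rho'\beta$.

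*Step 1: smoothing.* We claim that

$$|J_\lambda-J_0|\le C\sqrt{\alpha\beta\lambda/\sigma_j}. \tag{4.12}$$

Let $\phi$ be a bounded function on $\mathbf R^d$, $2\le d\le b$, supported in a ball of radius $C$. Regard $\mathbf R^d$ as the space of polynomials of degree less than $d$. Let $\phi^t$ be the density of the image of $\phi(q)dq$ under $q\mapsto q(t)$. Its Fourier transform is $\widehat\phi(\xi,\xi t,\dots,\xi t^{d-1})$.

Apply the Cauchy–Schwarz inequality in the last $d-2$ coefficients, which range over a bounded set. Then substitute $(\xi_0,\xi_1)=(\xi,\xi t)$, whose Jacobian is $|\xi|$, and apply Plancherel's theorem in the first two coefficients. This gives

$$\int_0^1\!\!\int|\xi|\,|\widehat\phi(\xi,\xi t,\dots,\xi t^{d-1})|^2\,d\xi\,dt\le C\|\phi\|_2^2.$$

Since $|1-e^{-\imath\xi s}|^2\le2|\xi||s|$, it follows that

$$\int_0^1\sup_{|s|\le\varsigma}\|\phi^t-\phi^t(\cdot-s)\|_2^2\,dt\le C\varsigma\|\phi\|_2^2. \tag{4.13}$$

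Let $\phi_i$ be the marginal density of $q_i$ under $1_Y\mu_j$, so that $\Phi((i,t),\cdot)=\phi_i^t$. The polynomial $q_i$ has at least $b-j\ge2$ coefficients, so (4.13) applies.

For a touched band, $\phi_i\le C$ and $\int\phi_i=\beta$. Hence $\|\phi_i\|_2^2\le C\beta$.

For an untouched band, subtract $\beta1_{\mathcal P}/\mathrm{vol}\,\mathcal P$ from $\phi_i$. This changes $\phi_i^t$ by a constant on $[-2,2]$, so it does not affect $J_\lambda-J_0$. The resulting functions are, up to a bounded factor, the centered conditional expectations of $1_Y$ given independent variables. By Bessel's inequality, their squared norms sum to at most $C\beta$.

There are at most $b$ touched bands. Summing (4.13) over all bands and applying the Cauchy–Schwarz inequality on $X$ proves (4.12).

*Step 2: the size of $X$.* We claim that

$$\alpha\beta\le C(J_0+L\ell_j\beta). \tag{4.14}$$

If $\ell_j<1$, then $\alpha\le C\ell_j$, and (4.14) follows.

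Let $\ell_j=1$. The touched bands contribute at most $C$ to $\alpha$. Let $\alpha'$ be the contribution of the other bands. Under normalized $\mu_j$, the measure of those $\theta$ in untouched bands with $(\theta,P(\theta))\in X$ is a sum of independent variables with values in $[0,1]$. Its mean is $\alpha'/6$. By Chernoff's bound, it is below $\alpha'/12$ only on a set of $\mu_j$-measure at most $Ce^{-\alpha'/48}$.

Since $\rho'\le n$ and $\sigma_j\le\ell_j$, condition (4.11) gives $\beta\ge\lambda/n\ge e^{-L}$. So either $\alpha'\le CL$, or the exceptional set has measure at most $\beta/2$. In the second case $J_0\ge\beta\alpha'/24$. Both cases give (4.14).

*Step 3: choice of the pin.* If $\ell_j<1$, then $\rho'\le\mathrm{mes}\,\Omega_j\le2\ell_j$. Thus $\gamma'\le2\ell_j$ in all cases, and

$$(\rho'+L\ell_j)/\rho'\le2L\ell_j/\gamma'. \tag{4.15}$$

Suppose $J_0<\rho'\beta/2$. Then (4.12) and (4.14) give $\rho'^2\beta\le C(\rho'+L\ell_j)\lambda/\sigma_j$. By (4.15), this contradicts (4.11) when $C_1$ is large. Hence $J_0\ge\rho'\beta/2$.

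By (4.9), the incidences with $M>1$ contribute at most $2\rho\beta/K\le\rho'\beta/4\le J_0/2$ to $J_0$. Therefore $\int_X\mu_{j+1}^x(Y_x)\,dx\ge J_0/2$. By (4.14) and (4.15), some $x\in X$ satisfies

$$\mu_{j+1}^x(Y_x)\ge\frac{J_0}{2\alpha}\ge\frac{\beta J_0}{C(J_0+L\ell_j\beta)}\ge\frac{\beta\gamma'}{C'L\ell_j}.\qquad\square$$

### 4.3 Reducing the size of the block

For $j=0,\dots,b-2$ we construct $j$ pins, a set $X_j\subset\Omega_j\times[-\frac32,\frac32]$, and a set $Y_j\subset Y_0$ of curves through the pins, with the following properties.

(a) $g_{X_j}\gtrsim\rho$ on $Y_j$.

(b) $\rho\,\mu_j(Y_j)\,\sigma_j/\ell_j\gtrsim\gamma^{j+1}$, and $\ell_l\gtrsim\gamma$ for $l\le j$.

(c) There is a function $M_j(x,P)=\mathrm{Tr}\,F(x)G(P)$, with positive semidefinite factors of size $b-j$ and with $G$ bounded on $Y_j$, such that $|\sqrt{M_j}-\sqrt M|\le C$ on $X_j\times Y_j$.

For $j=0$, take $X_0=\Theta\times[-\frac32,\frac32]$ and $M_0=M$.

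We use the following pigeonhole argument repeatedly. Suppose the good points of the curves of $Y$ in $X$ are divided into at most $L^C$ classes. Then there is one class which, for a share $\gtrsim1$ of $Y$, carries a share $\gtrsim1$ of $g_X(P)$.

We also note when Lemma 3 can be used. Let $X\subset X_j$ and $Y\subset Y_j$ satisfy $g_X\gtrsim\rho$ on $Y$ and $\mu_j(Y)\gtrsim\mu_j(Y_j)$. Then $\gamma'\gtrsim\gamma$, and (b) gives

$$\sigma_j\gtrsim\gamma^j\ge\gamma^b,\qquad\rho'\beta\gamma'\sigma_j/\ell_j\gtrsim\gamma^{j+2}\ge\gamma^b.$$

By (4.8), conditions (4.11) hold when $a,a'$ are large. There are only $b-1$ applications of the lemma, so one choice of $a,a'$ serves all of them.

Now let $j\le b-3$, and assume (a)–(c).

*The next pin.* For $x\in X_j$, put $\nu(x)=\sup_{P\in Y_j}M_j(x,P)$. This function is Borel, since it is a convex function of $F(x)$. By (c), it lies in $[1,e^{CL}]$ at every good point in $X_j$ of a curve of $Y_j$, provided $a$ is large. Pigeonholing gives $\nu_0\ge1$, the set

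$$X=\{x\in X_j:\ \nu_0\le\nu(x)<2\nu_0\},$$

and a set $Y\subset Y_j$ to which Lemma 3 applies. Let $x_{j+1}\in X$ be the resulting pin, and put $Y'=Y_{x_{j+1}}$. Then

$$\mu_{j+1}(Y')\gtrsim\mu_j(Y_j)\gamma/\ell_j,\qquad M_j(x_{j+1},P)\le C\quad\text{for }P\in Y'. \tag{4.16}$$

*A smaller block.* Choose $P^*\in Y_j$ with $M_j(x_{j+1},P^*)\ge\nu_0/2$. The top singular vectors of $F(x_{j+1})^{1/2}G(P^*)^{1/2}$ yield vectors $u,v$ with

$$uu^T\preceq F(x_{j+1}),\qquad vv^T\preceq G(P^*),\qquad(u^Tv)^2\ge\nu_0/(2b).$$

Let $\Pi=I-vu^T/(u^Tv)$, and define, with the Frobenius norm,

$$M_{j+1}(x,P)=\|F(x)^{1/2}\,\Pi\,G(P)^{1/2}\|_{\rm F}^2.$$

Since $\Pi$ has rank $b-j-1$, we can write $\Pi=\Pi_1\Pi_2^T$ with factors having $b-j-1$ columns. Then $M_{j+1}=\mathrm{Tr}[(\Pi_1^TF\Pi_1)(\Pi_2^TG\Pi_2)]$, so $M_{j+1}$ has factors of size $b-j-1$. For $x\in X$ and $P\in Y'$,

$$\big(\sqrt{M_{j+1}}-\sqrt{M_j}\big)^2\le\frac{(v^TF(x)v)(u^TG(P)u)}{(u^Tv)^2}\le\frac{M_j(x,P^*)\,M_j(x_{j+1},P)}{\nu_0/(2b)}\le C.$$

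The last inequality uses $M_j(x,P^*)\le\nu(x)<2\nu_0$ and (4.16). Thus (c) holds for $j+1$ on $X\times Y'$.

*The next distance.* Each $P\in Y'$ has $g_X(P)\ge\rho'\gtrsim\rho$. Deleting the $\theta$ within distance $\gamma'/4$ of $\theta_{j+1}$ removes at most half of this measure. The remaining distances fall into at most $CL$ dyadic classes. Pigeonholing gives $\ell_{j+1}\gtrsim\gamma$, the set $X_{j+1}=\{x\in X:\theta\in\Omega_{j+1}\}$, and a set $Y_{j+1}\subset Y'$ which satisfies (a) and has $\mu_{j+1}(Y_{j+1})\gtrsim\mu_{j+1}(Y')$.

Since $\sigma_{j+1}/\ell_{j+1}=\sigma_j$, inequality (4.16) gives

$$\rho\,\mu_{j+1}(Y_{j+1})\frac{\sigma_{j+1}}{\ell_{j+1}}\gtrsim\gamma\cdot\rho\,\mu_j(Y_j)\frac{\sigma_j}{\ell_j}\gtrsim\gamma^{j+2}.$$

This proves (b) and completes the induction.

### 4.4 The last two dimensions

One more pin suffices for a $2\times2$ block, because such a block is comparable to logarithmically many scalar ones. The next lemma is a crude form of the result of [3]. The normalization in its proof is in the spirit of [5].

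**Lemma 4** *Let $M'(x,P)=\mathrm{Tr}\,F(x)G(P)\le\Lambda$ on $X\times Y$, where $\Lambda\ge2$, the factors are Borel, positive semidefinite and of size 2, and $G$ is bounded. There are $O(\ln\Lambda)$ pairs of Borel functions $0\le f_l(x)\le4\Lambda$ and $0\le h_l(P)\le1$ such that, on $X\times Y$,*

$$f_lh_l\le M'\ \text{ for all }l,\qquad\max_lf_lh_l\ge M'/700\ \text{ wherever }M'\ge1.$$

**Proof.** By John's theorem, there is $Q\succeq0$ such that $G(P)\preceq Q$ on $Y$ and $u^TQu\le2\sup_Pu^TG(P)u$ for all $u$. Then $\mathrm{Tr}\,F(x)Q\le4\Lambda$. Conjugating $F$ by $Q^{1/2}$, and $G$ by the pseudoinverse of $Q^{1/2}$, we may assume $G\preceq I$ and $\mathrm{Tr}\,F\le4\Lambda$.

Diagonalizing both factors writes $M'$ as a sum of four terms $f(x)h(P)\sin^2\Delta$. Here $f\le4\Lambda$, $h\le1$, and $\Delta\in[0,\pi/2]$ is the distance between two angles $\varphi(x),\varphi'(P)\in\mathbf R/\pi\mathbf Z$.

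For $s\ge3$, divide $\mathbf R/\pi\mathbf Z$ into $2^s$ equal arcs, and color the arcs by their index modulo 8. For each of the four terms and each color $i$, take the pair

$$4^{-s}f(x)\,1\{\varphi(x)\text{ has color }i\},\qquad h(P)\,1\{\varphi'(P)\text{ has none of the colors }i-1,\,i,\,i+1\}.$$

If the product of this pair is nonzero, then $\Delta\ge\pi2^{-s}$. So the product never exceeds $M'$.

Conversely, let $M'\ge1$, and consider the largest of the four terms. For it, $\Delta^2\ge1/(16\Lambda)$. Choose $s$ with $2<2^s\Delta/\pi\le4$. Then $3\le s\le O(\ln\Lambda)$, and the two colors differ by $\pm2$, $\pm3$ or $4$. The corresponding product is at least $fh\Delta^2/(16\pi^2)\ge M'/(64\pi^2)$. □

**End of the proof of Proposition 2.** Apply Lemma 4 to $M'=M_{b-2}$ on $X_{b-2}\times Y_{b-2}$, with $\Lambda=e^{CL}$.

By (c), for large $a$, every good point $x\in X_{b-2}$ of a curve $P\in Y_{b-2}$ has $M'(x,P)\ge K/2$. Hence $f_l(x)h_l(P)\ge K/1400$ for some $l$, and then $h_l(P)\in[e^{-CL},1]$.

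Pigeonhole over $l$ and over the dyadic class $[h_0,2h_0)$ of $h_l(P)$. We obtain a set $Y\subset Y_{b-2}$ on which $h_l\ge h_0$, and the set

$$X=\{x\in X_{b-2}:\ f_l(x)h_0\ge K/2800\},$$

such that Lemma 3 applies to $X$ and $Y$.

The lemma provides $x\in X$ and $P\in Y$ with $M(x,P)\le1$. By (c), $M'(x,P)\le C$. On the other hand, $M'(x,P)\ge f_l(x)h_l(P)\ge K/2800$. For large $a$ this is a contradiction. □

## 5 The lower bound

We now prove Theorem 1(ii). Constants depend only on $b,T_0,U,V$, and $L_*=2+\ln(k/\epsilon)$.

### 5.1 From approximations to factorizations

Let (2.4) be an $\epsilon$-approximation, and let $c_0\ge1$. For $|a|=1$ and real $\omega$, the affine function

$$\mathrm{sl}_{a,\omega}(H)=1+c_0\epsilon-\Re\big(\bar a\,T_H(e^{\imath\omega})\big)$$

is nonnegative on $Z$.

The faces of a product of semidefinite cones are products of smaller such cones. Passing to the smallest face which contains the values of $(\mathcal A_1,\dots,\mathcal A_N)$ on all solutions, we may assume that (2.4) is strictly feasible. Conic duality then gives

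$$\mathrm{sl}_{a,\omega}(H)=\sum_{r=0}^N\mathrm{Tr}\,F_r(a,\omega)G_r(H),\qquad H\in Z_k(1). \tag{5.17}$$

Here $G_r(H)=\mathcal A_r(H,u(H))$ for a feasible $u(H)$, the $F_r\succeq0$ are dual multipliers, and the term $r=0$ is a nonnegative scalar with $G_0=1$. The choices can be made semialgebraic in $H$ and in $(a,e^{\imath\omega})$, and hence Borel. We pad all blocks with zeros to size $b$.

Choose a nonzero entry of $U$ and a nonzero entry of $V$, and let $\Gamma(z)$ be their product. Put $g=T_{H^0}$. Adding $h_s$ to the corresponding entry of $H_s^0$ produces the transfer function

$$g(z)+\Gamma(z)h(z),\qquad h(z)=\sum_{s<k}h_sz^{-s}.$$

For large $c$, the hypothesis on $k$ ensures that $k$ is at least the order of $H^0$.

All small $h\in\mathbf R^k$ are feasible, and the functions $\mathrm{sl}_{a,\omega}$ separate them. So the kernel (5.17) has rank at least $k$, which gives $(N+1)b^2\ge k$. Also $N\ge1$, since otherwise $Z$ would contain all $h$. Therefore

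$$N\ge k/(2b^2). \tag{5.18}$$

### 5.2 Encoding curves in control laws

We construct feasible laws whose transfer functions have modulus almost 1 on $n$ frequency bands, with phases which encode $P_1,\dots,P_n$.

Let $p=\lceil C\ln(1/\epsilon)\rceil$ and $\nu=\lfloor k/(C'p^3)\rfloor$, where $C$ and then $C'$ are large. By the hypothesis on $k$, we may assume that $\nu$ exceeds any given constant. Throughout, $z=e^{\imath\omega}$, and all Laurent polynomials have real coefficients.

*The bands.* Let $\Gamma_0$ be a real polynomial with the same zeros on the unit circle as $\Gamma$, counting multiplicities, and with $|\Gamma_0|\le1$ there. Fix an arc in $[0,\pi]$ on which $|\Gamma_0|$ is bounded away from zero. The Laurent polynomial

$$\chi_0=1-\big(1-\Gamma_0(z)\Gamma_0(1/z)\big)^p$$

takes values in $[0,1]$ and is at least $1-\epsilon$ on this arc. It is divisible by $\Gamma_0$, and $|\chi_0/\Gamma_0|\le p$ on the circle.

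The arc contains $n\ge\nu/C$ of the intervals $[\pi(l-1)/\nu,\pi l/\nu]$. Call them $\Delta_1,\dots,\Delta_n$. For $\theta=(i,t)\in\Theta$, let $\omega(\theta)$ be the point of $\Delta_i$ at which $2\cos\nu\omega=t$. At this point $|\sin\nu\omega|\ge\sqrt3/2$, and the distance to the ends of $\Delta_i$ is at least $\pi/(3\nu)$.

Let $\chi_i$ be the convolution of the indicator of $\Delta_i\cup(-\Delta_i)$ with the kernel

$$\Big(\frac{\sin(10\nu\omega)}{20\nu\sin(\omega/2)}\Big)^{2p},$$

normalized to have integral 1. The base of this power is at least $1/2$ for $|\omega|\le1/(20\nu)$, and its modulus is at most $\pi/(20\nu|\omega|)$ for $|\omega|\le\pi$. So the normalized mass outside $|\omega|\le\pi/(3\nu)$ is $O(0.3^{2p})$, which is at most $\epsilon$.

Thus the $\chi_i$ are even nonnegative trigonometric polynomials of degree $O(\nu p)$, with

$$\sum_{i=1}^n\chi_i\le1,\qquad \chi_i(\omega(i,t))\ge1-\epsilon.$$

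*The phase.* For $P\in\mathcal P^n$, put

$$\psi_P(\omega)=\eta\sin(\nu\omega)\sum_{i=1}^n\chi_i(\omega)P_i(2\cos\nu\omega).$$

The constant $\eta\in(0,1/9]$ is chosen so that $|\psi_P|\le1$. The function $\psi_P$ is real and odd, so $\imath\psi_P$ is a Laurent polynomial with real coefficients.

Let $E_p(u)=\sum_{l\le p}u^l/l!$. Then $|E_p(\imath\psi_P)-e^{\imath\psi_P}|\le\epsilon$. Define

$$w_P=z^{-d}\,\chi_0\,E_p(\imath\psi_P)/(1+\epsilon).$$

We choose $d=O(\nu p^2)$, independent of $P$, so that $w_P$ and $w_P/\Gamma_0$ contain only powers $z^{-s}$ with $p\le s\le2d$. On the circle $|w_P|\le1$, and at $\omega=\omega(\theta)$,

$$w_P=z^{-d}\exp\{\imath\eta P(\theta)\sin\nu\omega\}+O(\epsilon). \tag{5.19}$$

*The control law.* Since $\|g\|<1$, the Möbius maps

$$\mathcal M_z(w)=\frac{g(z)+w}{1+g(1/z)w},\qquad|z|=1,$$

preserve the closed unit disk and its boundary. They are bi-Lipschitz on the disk, uniformly in $z$. Expanding in powers of $w_P$,

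$$\mathcal M_z(w_P)=g+\Gamma\sum_{l\ge1}c_l\,\frac{w_P}{\Gamma_0}\,w_P^{\,l-1},\qquad c_l(z)=\big(1-g(z)g(1/z)\big)\big(-g(1/z)\big)^{l-1}\frac{\Gamma_0(z)}{\Gamma(z)}.$$

In a fixed annulus around the circle, the $c_l$ are analytic and satisfy $|c_l|\le Cq^l$ with some $q<1$.

Keep only the terms $l\le p$, and truncate the Laurent series of each $c_l$ to exponents between $-p$ and $p$. The sum then becomes a real polynomial $h_P$ in $z^{-1}$ of degree $O(\nu p^3)$, which is less than $k$. On the circle,

$$|g+\Gamma h_P-\mathcal M_z(w_P)|\le Cpe^{-p/C}\le\epsilon.$$

Multiply $h_P$ by $1-\epsilon/(1+\epsilon-\|g\|)$. By the triangle inequality, the resulting law $H(P)$ lies in $Z_k(1)$. It depends continuously on $P$, and

$$T_{H(P)}=\mathcal M_z(w_P)+O(\epsilon). \tag{5.20}$$

### 5.3 Conclusion

For a point $x=(\theta,y)$, let $\omega=\omega(\theta)$ and

$$a(x)=\mathcal M_z\big(z^{-d}\exp\{\imath\eta y\sin\nu\omega\}\big),\qquad S(x,P)=\mathrm{sl}_{a(x),\omega}(H(P)).$$

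By (5.19) and (5.20), for a large enough constant $c_0$,

$$0\le S(x,P)-\tfrac12\big|a(\theta,y)-a(\theta,P(\theta))\big|^2\le2c_0\epsilon.$$

We have $\eta|y-P(\theta)|\le1$ and $|\sin\nu\omega|\ge\sqrt3/2$. Hence $|a(\theta,y)-a(\theta,P(\theta))|$ is within constant factors of $|y-P(\theta)|$. So $S$ satisfies (4.7) with $\delta=\sqrt\epsilon$ and a constant $\kappa$. By (5.17), it is a sum of $N+1$ blocks.

Note that $k/(C\ln^3(1/\epsilon))\le n\le k$, so that $L\le L_*$. If $\delta$ satisfies the hypothesis of Proposition 2, then

$$N+1\ge n\,\epsilon^{-1/(2b)}L_*^{-C},$$

which proves the claim. Otherwise $\epsilon^{-1/(2b)}\le L_*^C$, and the claim follows from (5.18). □

## 6 Example: laws of fixed order

Theorem 1(ii) lets the order grow slowly with the accuracy. The obstruction is present at fixed order as well. Consider the one-state plant

$$x_{t+1}=u_t+d_t,\qquad y_t=x_t.$$

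Its disturbance-to-control transfer function is $T_H(z)=z^{-1}\sum_{s<k}H_sz^{-s}$, so (1.3) is the magnitude constraint on a finite impulse response filter.

**Proposition 5** *For this constraint and each $b\ge2$, there is $c=c(b)$ such that, for all $k\ge1$ and $\epsilon\in(0,1/2]$,*

$$N_b(k,\epsilon)\ge\frac{k\,\epsilon^{-\frac1{2b}+\frac2k}}{[2+\ln(k/\epsilon)]^c}.$$

*In particular, for every fixed $k>4b$ the number of blocks grows at least as a positive power of $1/\epsilon$.*

**Proof.** Assumption A holds with $H^0=0$. By Theorem 1(ii), we need only consider $k\le C\ln^3(1/\epsilon)$. In this range the factor $k$ is absorbed by the denominator.

Take $n=1$, define $\omega(t)\in[0,\pi]$ by $2\cos\omega=t$, and put

$$m=\Big\lfloor\frac{k-1}{2b}\Big\rfloor,\qquad\eta=\frac{\epsilon^{1/(m+1)}}{C_2},\qquad\psi_P=\eta\sin\omega\;P(2\cos\omega).$$

Choose $C_2=C_2(b)\ge9$ so that $|\psi_P|\le C_2\eta$. Then $|E_m(\imath\psi_P)-e^{\imath\psi_P}|\le\epsilon$.

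Since $\psi_P$ has degree at most $b$, the formula

$$\sum_sH_s(P)z^{-s}=z^{-mb}E_m(\imath\psi_P)/(1+\epsilon)$$

defines a law in $Z_k(1)$. Take $a(x)=z^{-1-mb}\exp\{\imath\eta y\sin\omega\}$ and $c_0=3$. The resulting slack $S$ satisfies

$$0\le S(x,P)-\big[1-\cos\big(\eta(y-P(t))\sin\omega\big)\big]\le5\epsilon.$$

Because $m+1\ge k/(2b)$, the function $S/\eta^2$ satisfies (4.7) with $\delta=C_2\epsilon^{1/2-2b/k}$ and an absolute constant $\kappa$.

If this $\delta$ satisfies the hypotheses of Proposition 2, the claim follows from that proposition. Otherwise $\delta\ge L_*^{-C}$, and the claim follows from (5.18). □

Table 1 lists the exponents of $1/\epsilon$ given by Theorem 1.

| block size $b$ | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|
| sufficient | 1/2 | 1/4 | 1/6 | 1/8 | 1/14 |
| necessary | 1/4 | 1/6 | 1/8 | 1/10 | 1/16 |

Table 1: Exponents of $1/\epsilon$ in the number of blocks. The second row requires Assumption A and $k\ge c\ln^3(1/\epsilon)$, and holds up to a power of $\ln(k/\epsilon)$.

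Passing from the grid of [1] to $3\times3$ blocks thus halves the exponent. Under the hypotheses of Theorem 1(ii), no linear or conic quadratic formulation improves on this $3\times3$ construction by more than a logarithmic power.

The results have three limitations. We have not determined the exact exponent, which lies between $1/(2b)$ and $1/(2b-2)$. Our constants depend on $b$, so the statements concern fixed block size. Finally, the lower bound concerns formulations which approximate the whole feasible set, and it does not exclude smaller grids adapted to one particular objective.
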